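# The Catching-up Algorithm for a Shrinking Convex Set in a Hilbert Space

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

### 1a. The Question

Let $H$ be a real Hilbert space and $I=[0,1]$. Let $t\mapsto C(t)$ be a multifunction on $I$ with nonempty closed convex values in $H$, and let $a\in C(0)$. To a partition $P:\ 0=t_0<\dots<t_N=1$ the *catching-up algorithm* assigns the step function $u_P$, constant on each $[t_i,t_{i+1}[$, defined by

$$u_P(0)=a,\qquad u_P(t_i)=\operatorname{proj}\big(u_P(t_{i-1}),C(t_i)\big). \tag{1.1}$$

Partitions are directed by inclusion, so the $u_P$ form a net. Moreau [10] defines the weak solution of the sweeping process as the uniform limit of such a net. He proves that the limit exists when $C$ has finite *retraction*, a variation which counts only the inward motion of the set. A set which only grows thus needs no regularity in time.

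We ask about the opposite case. *If the set only shrinks, does the net converge, and if not, what can its limits be?* In Moreau's picture of water running down a cavity, the cavity is now a funnel without overhang.

There are good reasons to expect convergence. If the $C(t)$ are decreasing closed subspaces, then $u_P(t)=\operatorname{proj}(a,C(t))$ at every point of $P$. In $\mathbf R^d$ a nested family may have infinite retraction, even for $d=2$ [1]. Yet its steepest descent curves have finite length [3, 8], and Longinetti, Manselli and Venturi [7] have proved existence, uniqueness and stability for them. In any dimension, finite retraction can be replaced by continuity together with an interior ball or cone condition; see [9], and [2, 5, 12] for later developments. We have found no treatment of nested sets in infinite dimension without such a condition.

We show that in infinite dimension the net can diverge, even for compact sets which shrink in a Hölder continuous way. For continuously shrinking sets we also determine which families of curves can occur together as limits. Apart from a common origin and equicontinuity, they are subject to one elementary inequality. Every family in a separable space which meets these conditions does occur, after one arbitrarily small curve in new orthogonal directions has been added to all its members.

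### 1b. Shrinking Sets and Cluster Trajectories

We write $|\cdot|$ for the norm of $H$, $\|\cdot\|$ for the uniform norm on $I$, $\delta(x,A)$ for the distance from a point to a set, and $e(A,B)=\sup_{x\in A}\delta(x,B)$.

A *shrinking set* is a multifunction $C$ as above such that $C(t)\subset C(s)$ for $s\le t$, and such that

$$\omega_C(h)=\sup\{e(C(s),C(t)):\ 0\le t-s\le h\}$$

tends to $0$ with $h$. Continuity is thus part of the definition. We say that $C$ is *$\frac12$-Hölder* if $\omega_C(h)\le K\sqrt h$ for some $K$.

A *cluster trajectory* is a cluster point of the net $(u_P)$ for the uniform norm. Two distinct cluster trajectories prevent the net from converging, even pointwise and weakly.

Moreau's partitions consist of intervals of any sort. For a shrinking set, his step functions differ from those of (1.1) only at the division points, by amounts which tend to $0$ with the mesh. The two nets therefore have the same limits and cluster points.

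### 1c. Fejér Families

A set $\mathcal Y$ of curves $I\to H$ will be called a *Fejér family* if

$$|y(t)-\bar y(s)|\le|y(t')-\bar y(s)|\qquad\text{for all } y,\bar y\in\mathcal Y \text{ and } t'\le t\le s. \tag{1.2}$$

In words, each curve keeps approaching every future position of every curve. For a single curve this is the notion of a *self-contracted* curve [4].

Here is an example. Let $\chi_t\in L^2(I)$ be the characteristic function of $[0,t]$. For each $1$-Lipschitz path $p:I\to\mathbf R^d$ with $p(0)=0$, put

$$y_p(t)=(p(t),\,2\chi_t)\in\mathbf R^d\oplus L^2(I). \tag{1.3}$$

Then $|y_p(t)-y_q(s)|^2=|p(t)-q(s)|^2+4|s-t|$. The first term is $4$-Lipschitz in $t$, so the $y_p$ form a Fejér family.

### 1d. Results of Part 2

Part 2 contains the necessary conditions and the cases of convergence. The cluster trajectories of a shrinking set form an equicontinuous Fejér family with origin $a$ (Proposition 2a). A comparison inequality (Proposition 2b) shows that the net converges as soon as the sums $\sum e(C(t_{i-1}),C(t_i))^2$ can be made arbitrarily small. It also converges as soon as one cluster trajectory has finite length (Proposition 2c).

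### 1e. Results of Part 3

The main result is the converse of Proposition 2a. Take an equicontinuous Fejér family $\mathcal Y$ with a common origin in a separable Hilbert space $H_0$. Proposition 3a provides an arbitrarily small curve $\eta$ in $\ell^2$, and a shrinking set in $H_0\oplus\ell^2$, for which all the curves $(y,\eta)$, $y\in\mathcal Y$, are cluster trajectories. The curve $\eta$ cannot be omitted in general (Section 3h). Three consequences follow.

- There is one compact $\frac12$-Hölder shrinking set in $\mathbf R^d\oplus\ell^2$ for which, by the choice of dyadic meshes alone, the first component of the limit can be made any $1$-Lipschitz path issuing from $0$.
- In infinite dimension, a modulus of continuity $\omega$ forces convergence for all shrinking sets if and only if $\liminf_{h\to0}\omega(h)/\sqrt h=0$.
- Two limiting end points $v,w$ always satisfy $|v-w|\le|w-a|$. Any separable set of points satisfying this condition is attained, in a larger space, after an arbitrarily small displacement of $a$. Two discretizations can thus disagree by almost the whole distance from the start to the end.

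We prescribe one discrete orbit for each of a sequence of meshes, and take for $C(t)$ the closed convex hull of all their future positions. The convex hull of the future of a single curve is a standard device for self-contracted curves [7, 8]. Steering a sequence of projections by the convex hull of a curve goes back to Hundal [6]. The stationary curves used below are screw lines in the sense of von Neumann and Schoenberg [11].

The new difficulty is that, of any two orbits, each must see the other as lying ahead of it, although they move apart. To achieve this we let the coarser orbit carry a faint copy of a rapid oscillation, advanced by a quarter of its time step. All the finer orbits carry the same oscillation with a much larger amplitude.

## 2. NECESSARY CONDITIONS AND CONVERGENCE

In this part $C$ is a shrinking set and $a\in C(0)$ is fixed.

### 2a. The Fejér Property

Call a function $y:I\to H$ *Fejér for $C$* if

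$$|y(t)-z|\le|y(t')-z|\qquad\text{whenever } t'\le t \text{ and } z\in C(t). \tag{2.1}$$

Every $u_P$ has this property, because projection on a convex set containing $z$ does not increase the distance to $z$. If $y$ is Fejér for $C$ and $y(t')\in C(t')$, the choice $z=\operatorname{proj}(y(t'),C(t))$ gives

$$|y(t)-y(t')|\le 2e(C(t'),C(t))\qquad(t'\le t). \tag{2.2}$$

**PROPOSITION 2a.** *Every cluster trajectory $y$ is Fejér for $C$ and satisfies $y(0)=a$ and $y(t)\in C(t)$ for all $t$. The cluster trajectories form an equicontinuous Fejér family.*

*Proof.* Property (2.1) and the initial value pass to the limit. We have $u_P(t)\in C(t)$ as soon as $t\in P$, hence $y(t)\in C(t)$. Equicontinuity follows from (2.2). Finally (1.2) is (2.1) with $z=\bar y(s)\in C(s)\subset C(t)$. ∎

### 2b. Comparison

**PROPOSITION 2b.** *Let $P$ be a partition. Let $y$ be Fejér for $C$, with $y(0)=a$ and $y(t_i)\in C(t_i)$ for all $t_i\in P$. Put $x_i=u_P(t_i)$ and $d_i=\delta(y(t_{i-1}),C(t_i))$. Then, for every $j$,*

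$$|x_j-y(t_j)|^2\le\sum_{i\le j}\big(2d_i|x_i-x_{i-1}|-|x_i-x_{i-1}|^2\big)\le\sum_{i\le j}d_i^2. \tag{2.3}$$

*Proof.* We use the computation of [10, Lemma 1(2a)], keeping a term which is discarded there. Put $z=y(t_{i-1})$ and $z'=\operatorname{proj}(z,C(t_i))$. Since $\langle x_{i-1}-x_i,\,z'-x_i\rangle\le0$,

$$|z-x_i|^2-|z-x_{i-1}|^2=2\langle x_{i-1}-x_i,\,z-x_i\rangle-|x_i-x_{i-1}|^2\le 2d_i|x_i-x_{i-1}|-|x_i-x_{i-1}|^2.$$

As $x_i\in C(t_i)$, (2.1) gives $|y(t_i)-x_i|\le|z-x_i|$. It remains to sum over $i$. ∎

### 2c. Two Cases of Convergence

Put $Q(P)=\sum_i e(C(t_{i-1}),C(t_i))^2$.

**PROPOSITION 2c.** (i) *If $\inf_PQ(P)=0$, the net converges uniformly to a function $u$, and $\|u_P-u\|\le3\,Q(P)^{1/2}$ for every $P$.*

(ii) *If some cluster trajectory has finite length, the net converges uniformly to it.*

*Proof.* (i) For $P'\supset P$, apply Proposition 2b to $y=u_{P'}$. It gives $|u_P-u_{P'}|\le Q(P)^{1/2}$ at the points of $P$. Between two such points $u_P$ is constant, and $u_{P'}$ moves by at most $2Q(P)^{1/2}$ by (2.2). So the net is Cauchy, and the estimate follows.

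(ii) Apply Proposition 2b to this trajectory $y$. We have $\sum d_i^2\le\sum|y(t_i)-y(t_{i-1})|^2$. This tends to $0$ with the mesh, because $y$ is continuous and has finite length. Uniform continuity of $y$ takes care of the points outside $P$. ∎

*Remark.* If $H$ has finite dimension, a cluster trajectory exists by (2.2) and Ascoli's argument. It has finite length, as does every bounded self-contracted curve in $\mathbf R^d$ [3]. Thus (ii) recovers convergence in finite dimension.

### 2d. Insertion of Points

The dyadic partitions are not cofinal among all partitions, so we need the following fact.

**PROPOSITION 2d.** *If the meshes of $P_n$ tend to $0$ and $u_{P_n}\to y$ uniformly, then $y$ is a cluster trajectory.*

*Proof.* Insert one point $t'\in\,]t_i,t_{i+1}[$ in a partition. On $[t',t_{i+1}[$ the step function changes by at most $e(C(t_i),C(t'))$. Projections are nonexpansive, so the same bound holds afterwards. Hence, for any fixed partition $P$,

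$$\|u_{P\cup P_n}-u_{P_n}\|\le(\operatorname{card}P)\ \omega_C(\operatorname{mesh}P_n)\to0.\qquad∎$$

## 3. REALIZATION OF FEJÉR FAMILIES

### 3a. The Realization Theorem

**PROPOSITION 3a.** *Let $H_0$ be a separable Hilbert space, $\mathcal Y$ a nonempty equicontinuous Fejér family of curves $I\to H_0$ with a common origin $a_0$, and $\varepsilon>0$. There exist a continuous curve $\eta:I\to\ell^2$ with $\|\eta\|\le\varepsilon$, and a shrinking set $C$ with bounded values in $H=H_0\oplus\ell^2$, such that $a=(a_0,\eta(0))\in C(0)$ and the following hold.*

(i) *For every $y\in\mathcal Y$, the curve $(y,\eta)$ is the uniform limit of $u_P$ along a subsequence of the uniform dyadic partitions. In particular it is a cluster trajectory.*

(ii) *If $\mathcal Y$ is relatively compact for the uniform norm, the sets $C(t)$ are compact.*

(iii) *If the functions $t\mapsto|y(t)-\bar y(s)|^2$, for $y,\bar y\in\mathcal Y$ and $s\in I$, have a common Lipschitz constant $\Lambda$ on $I$, then $C$ is $\frac12$-Hölder.*

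We do not claim that $C$ has no other cluster trajectories. The proof occupies Sections 3b to 3f.

Choose a sequence $(y_n)_{n\ge1}$ in $\mathcal Y$ such that every member of $\mathcal Y$ is the uniform limit of a subsequence. Extend each $y_n$ by the constant $y_n(1)$ to $t\ge1$; this preserves (1.2). The family is bounded, since $|y_n(t)-y_1(1)|\le|a_0-y_1(1)|$.

Put $D_{nm}(t,s)=|y_n(t)-y_m(s)|^2$. By boundedness and equicontinuity there is a nondecreasing function $\Omega$, with $\Omega(b)\to0$ as $b\to0$, such that

$$|D_{nm}(t,s)-D_{nm}(t',s)|\le\Omega(|t-t'|)\qquad\text{for all } n,m,t,t',s. \tag{3.1}$$

In particular $|y_n(t)-y_n(t')|^2\le\Omega(|t-t'|)$. In case (iii) we take $\Omega(b)=\Lambda b$.

### 3b. Sliding Windows

For $0<\sigma\le\tau$ define a curve in $L^2(\mathbf R)$ by

$$\gamma(t)=\gamma_{\sigma,\tau}(t)=\frac1\sigma\int_0^\sigma\mathbf 1_{[t+r,\ t+r+2\tau]}\,dr\qquad(t\in\mathbf R).$$

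**LEMMA 3b.** *One has $\langle\gamma(t),\gamma(s)\rangle=\rho(s-t)$, where $\rho$ is even, of class $C^1$, and $0\le\rho\le2\tau$. Its slope $k=-\rho'$ is odd and satisfies*

$$0\le k\le1\ \text{ on }[0,\infty[,\qquad k=1\ \text{ on }[\sigma,\tau],\qquad k(x)=1-(1-x/\sigma)^2\ \text{ on }[0,\sigma].$$

*Consequently $|\gamma|$ is constant, and for $r\ge0$ and real $\lambda,\mu$,*

$$|\gamma(t+r)-\gamma(t)|^2=2\int_0^rk\le\min(2r,\ 2r^2/\sigma,\ 4\tau), \tag{3.2}$$

$$-\frac{\partial}{\partial t}\,|\lambda\gamma(t)-\mu\gamma(s)|^2=2\lambda\mu\,k(s-t). \tag{3.3}$$

*Proof.* The function $\rho$ is the convolution of $(2\tau-|x|)_+$ with the probability density $\psi(x)=\sigma^{-2}(\sigma-|x|)_+$. Hence

$$k(x)=\int_0^{2\tau}\big[\psi(x-r)-\psi(x+r)\big]\,dr .$$

The stated properties of $k$ are read off from this formula, since $\psi$ is even, nonincreasing on $[0,\infty[$, and supported in $[-\sigma,\sigma]$. Expanding the squares gives (3.2) and (3.3). ∎

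### 3c. Rounding the Given Curves

Let $b_n>0$ be numbers to be chosen below, and let $(f_{n,i})$ be an orthonormal system orthogonal to $H_0$. We replace $y_n$ by a chain of semicircles which runs slightly ahead of it.

For $t=(i+r)b_n$, with $i\ge0$ an integer and $0\le r\le1$, put

$$p=y_n((i+2)b_n),\qquad q=y_n((i+3)b_n),\qquad\theta=\sin^2(\pi r/2),$$

$$Y_n(t)=(1-\theta)p+\theta q+\sqrt{\theta(1-\theta)}\ |p-q|\,f_{n,i}.$$

On this cell $Y_n$ describes a semicircle with diameter $[p,q]$ at constant speed. So $Y_n$ is Lipschitz, with constant at most $2\,\Omega(b_n)^{1/2}/b_n$. Put

$$M_n=2\Omega(b_n)/b_n,\qquad G_{nm}(t,s)=|Y_n(t)-Y_m(s)|^2.$$

**LEMMA 3c.** *One has $\|Y_n-y_n\|^2\le\Omega(3b_n)$. Moreover, for each $s$ and almost every $t$:*

(a) *$\partial_tG_{nn}(t,s)\le0$ if $t\le s$;*

(b) *$\partial_tG_{nm}(t,s)\le0$ if $n\ne m$ and $t+3b_n\le s+b_m$;*

(c) *$|\partial_tG_{nm}(t,s)|\le M_n$ if $n\ne m$.*

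*Proof.* For every $z$ orthogonal to $f_{n,i}$,

$$|Y_n(t)-z|^2=(1-\theta)|p-z|^2+\theta|q-z|^2. \tag{3.4}$$

Taking $z=y_n(t)$ proves the first assertion.

Let $t$ lie in the cell $i$ of $Y_n$ and $s$ in the cell $l$ of $Y_m$, with $(n,i)\ne(m,l)$. Applying (3.4) twice shows that $\partial_tG_{nm}$ equals $d\theta/dt\in[0,2/b_n]$ times a convex combination of the two numbers

$$D_{nm}((i+3)b_n,s')-D_{nm}((i+2)b_n,s'),\qquad s'\in\{(l+2)b_m,\ (l+3)b_m\}.$$

By (3.1) this proves (c). By (1.2) both numbers are $\le0$ when $(i+3)b_n\le(l+2)b_m$. That inequality holds under the hypothesis of (b), and also when $n=m$ and $i<l$. The remaining case of (a) is that of two points of one semicircle, where it is clear. ∎

### 3d. Choice of the Scales

Put $c=\varepsilon/5$ and $\sigma_0=h_0=1$. For $n=1,2,\dots$ make the following choices in order. Each window is placed in its own copy of $L^2(\mathbf R)$. The Hilbert sum of these copies and of the closed span of the $f_{n,i}$ is identified with $\ell^2$.

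1. Choose $b_n\le h_{n-1}/100$ with $\Omega(b_n)\le c^22^{-n}$. This fixes $Y_n$ and $M_n$. Put $A_n=2(M_n+2c^2)/c$, so that $A_n\ge4c$.

2. Choose $\sigma_n\le b_n/100$ with $A_n^2\sigma_n\le c^22^{-n}$. Put
$$\beta_n=\sqrt{M_n}\,\gamma_{\sigma_n,\,3b_n}\ \oplus\ c\,\gamma_{\sigma_n,\,\sigma_{n-1}},\qquad W_n=\sum_{j\le n}\beta_j+\sum_{j<n}A_j\alpha_j,$$
where the $\alpha_j$, $j<n$, have been defined at earlier stages. Let $L_n$ be a Lipschitz constant of $Y_n+W_n$ on $I$. By orthogonality it is also one of $W_n$.

3. Choose a power $h_n$ of $\frac12$ with $h_n\le\sigma_n/100$ and $L_n^2h_n\le c^2/12$. Put $\alpha_n=\gamma_{h_n/8,\ 2\sigma_n}$, and denote its slope by $k_n$. Let $P_n$ be the uniform partition of mesh $h_n$.

Finally define

$$z_n(t)=Y_n(t)+W_n(t)+c\,\alpha_n(t+h_n/4),\qquad \eta=\sum_{j\ge1}(\beta_j+A_j\alpha_j).$$

The terms of the last series are orthogonal, and Lemma 3b gives

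$$|\beta_j|^2+A_j^2|\alpha_j|^2\le12\,\Omega(b_j)+2c^2\sigma_{j-1}+4A_j^2\sigma_j.$$

The sum of these bounds is at most $20c^2$. So $\eta$ is continuous and $\|\eta\|\le\varepsilon$. With Lemma 3c we also obtain

$$\|z_n-(y_n,\eta)\|\to0. \tag{3.5}$$

We record two estimates. First, (3.2) gives $|\alpha_n(t+h_n)-\alpha_n(t)|^2=2h_n-h_n/12$. By the choice of $h_n$,

$$|z_n(t)-z_n(t-h_n)|^2\le2c^2h_n\qquad(h_n\le t\le1). \tag{3.6}$$

Second, by (3.3), $-\partial_t|W_j(t)-W_j(s)|^2$ depends only on $x=s-t$. Denote it by $S_j(x)$. Then

$$\begin{aligned}
S_j&\ge0&&\text{on }[0,1],\\
S_j&\ge2c^2&&\text{on }[\sigma_j,1],\\
S_j&\ge2c^2+2M_j&&\text{on }[\sigma_j,3b_j],\\
S_j&\ge-c^2&&\text{on }[-h_j/8,0].
\end{aligned} \tag{3.7}$$

The second line holds because the intervals $[\sigma_i,\sigma_{i-1}]$, $i\le j$, cover $[\sigma_j,1]$. The third uses in addition the first window of $\beta_j$. The last follows from $|S_j(x)|\le2L_j^2|x|$.

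### 3e. The Projection Inequality

**LEMMA 3e.** *Let $t\in P_n$, $t>0$, and let $s\in P_m$ with $s\ge t-h_m/8$. Then*

$$\big\langle z_n(t)-z_n(t-h_n),\ z_m(s)-z_n(t)\big\rangle\ge0. \tag{3.8}$$

*Proof.* Put $\Phi(t')=|z_n(t')-z_m(s)|^2$. Twice the left member of (3.8) equals

$$\Phi(t-h_n)-\Phi(t)-|z_n(t)-z_n(t-h_n)|^2 .$$

By (3.6) it suffices to show that the mean value of $-\Phi'$ over $[t-h_n,t]$ is at least $2c^2$.

Let $j=\min(n,m)$ and $x=s-t'$. A window which occurs in only one of the curves $z_n,z_m$ has constant norm and contributes nothing to $\Phi'$. Hence, by (3.3), for almost every $t'$,

$$-\Phi'(t')=-\partial_tG_{nm}(t',s)+S_j(x)+T(x),$$

where the contribution of $\alpha_j$ is

$$T(x)=\begin{cases}2c^2\,k_n(x)&\text{if } n=m,\\ 2cA_m\,k_m(x+h_m/4)&\text{if } n>m,\\ 2cA_n\,k_n(x-h_n/4)&\text{if } n<m.\end{cases}$$

Recall that $k_j=1$ on $[h_j/8,\,2\sigma_j]$.

*Case $n=m$.* If $s=t$, (3.8) is trivial. Otherwise $x\ge h_n$ throughout the interval. All three terms are then nonnegative, by Lemma 3c(a) and (3.7). If $x\le\sigma_n$ we have $T=2c^2$, and if $x>\sigma_n$ we have $S_n\ge2c^2$.

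*Case $n>m$.* Here $x\ge-h_m/8$. Since $3b_n+h_m/8\le b_m$, Lemma 3c(b) shows that the first term is nonnegative. If $x\le\sigma_m$, then $x+h_m/4\in[h_m/8,2\sigma_m]$. So $T=2cA_m\ge8c^2$, while $S_m\ge-c^2$. If $x>\sigma_m$, then $T\ge0$ and $S_m\ge2c^2$.

*Case $n<m$.* Since $t\in P_n\subset P_m$, the hypothesis gives $x_0=s-t\ge0$, and $x$ runs over $[x_0,x_0+h_n]$. By Lemma 3c(b) and (c), the first term is always $\ge-M_n$, and it is nonnegative when $x\ge3b_n$.

If $x_0\ge\sigma_n$, then $T\ge0$, and by (3.7) the first two terms add up to at least $2c^2$.

If $x_0<\sigma_n$, we use that $k_n$ is odd:

$$\int_{x_0}^{x_0+h_n}k_n(x-h_n/4)\,dx=\int_{|x_0-h_n/4|}^{x_0+3h_n/4}k_n\ \ge\ \frac{3h_n}{8}.$$

Indeed the last interval lies in $[0,2\sigma_n]$ and has length at least $h_n/2$. The mean value of $T$ is therefore at least $\frac34cA_n\ge M_n+2c^2$. As $S_n\ge0$, this completes the proof. ∎

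### 3f. The Shrinking Set

*Proof of Proposition 3a.* Interpolate the values of $z_n$ on $P_n$ as follows. For $s\in P_n$, $s<1$, let $Z_n$ move affinely from $z_n(s)$ to $z_n(s+h_n)$ during $[s,s+h_n/8]$, and then stay there until the time $s+h_n$.

By (3.5) and the equicontinuity of the curves $(y_n,\eta)$, we have $\|Z_n-(y_n,\eta)\|\to0$. Each $Z_n$ is continuous, so the sequence $(Z_n)$ is bounded and equicontinuous. Define

$$C(t)=\overline{\operatorname{conv}}\,\{Z_m(s):\ m\ge1,\ t\le s\le1\}.$$

These sets are bounded and nonincreasing in $t$, and $a=\lim Z_n(0)$ belongs to $C(0)$. The distance to a convex set is a convex continuous function, so for $s\le t$

$$e(C(s),C(t))\le\sup_m\ \sup_{s\le r\le t}|Z_m(r)-Z_m(t)|. \tag{3.9}$$

Thus $C$ is a shrinking set.

(i) Let $t\in P_n$, $t>0$. For $s\ge t$, the point $Z_m(s)$ is a convex combination of points $z_m(s')$ with $s'\in P_m$ and $s'\ge t-h_m/8$. By Lemma 3e,

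$$\langle z_n(t)-z_n(t-h_n),\ z-z_n(t)\rangle\ge0\qquad\text{for all } z\in C(t).$$

Since $z_n(t)=Z_n(t)\in C(t)$, this means that

$$z_n(t)=\operatorname{proj}\big(z_n(t-h_n),C(t)\big).$$

So the values of $z_n$ on $P_n$ form the catching-up orbit with initial value $z_n(0)$. By nonexpansiveness, $|u_{P_n}-z_n|\le|a-z_n(0)|$ on $P_n$. Together with (3.5) and equicontinuity, this gives

$$\|u_{P_n}-(y_n,\eta)\|\to0.$$

The choice of the sequence $(y_n)$ and Proposition 2d now yield (i).

(ii) The sequence $(Z_n)$ is relatively compact for the uniform norm, because $(y_n,\eta)$ is. The union of the ranges of the $Z_n$ is then relatively compact in $H$, and its closed convex hull $C(0)$ is compact.

(iii) Here $M_n=2\Lambda$, and $A_n$ does not depend on $n$. The windows form three sequences, with parameter intervals

$$]\sigma_j,\,3b_j[,\qquad ]\sigma_j,\,\sigma_{j-1}[,\qquad ]h_j/8,\,2\sigma_j[.$$

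In each sequence the intervals are disjoint, and both end points are at least halved at each step. Fix $r>0$ and sum (3.2) over one sequence. The windows with $\sigma\ge r$ contribute at most $4r$, and those with $\tau\le r$ at most $8r$. At most one window remains, and it contributes at most $2r$. The amplitudes being bounded, the curves $z_n-Y_n$ are Hölder of exponent $\frac12$ with a common constant.

The same is true of the $Y_n$. For increments $r\le b_n$ use their Lipschitz constant $2(\Lambda/b_n)^{1/2}$. For $r>b_n$ use $\|Y_n-y_n\|^2\le3\Lambda b_n$ and $|y_n(t+r)-y_n(t)|^2\le\Lambda r$.

Hence $|z_n(t+r)-z_n(t)|\le K\sqrt r$ with $K$ independent of $n$. The interpolant $Z_n$ has speed at most $8K/\sqrt{h_n}$, and $\|Z_n-z_n\|\le K\sqrt{h_n}$. Treating $r\le h_n$ and $r>h_n$ separately, we get $|Z_n(t+r)-Z_n(t)|\le8K\sqrt r$. Now (3.9) proves (iii). ∎

### 3g. Steering by the Mesh and the Critical Modulus

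**PROPOSITION 3g.** *For every $d\ge1$ there exist a $\frac12$-Hölder shrinking set with compact values in $\mathbf R^d\oplus\ell^2$, an initial value, and a curve $w$ in $\ell^2$ with the following property. For every $1$-Lipschitz path $p:I\to\mathbf R^d$ with $p(0)=0$, the curve $(p,w)$ is the uniform limit of $u_P$ along a subsequence of the uniform dyadic partitions, and is a cluster trajectory.*

*Proof.* The family (1.3) is compact by Ascoli's theorem, and it satisfies the hypothesis of Proposition 3a(iii) with $\Lambda=8$. Apply that proposition, identify $L^2(I)\oplus\ell^2$ with $\ell^2$, and put $w(t)=(2\chi_t,\eta(t))$. ∎

**COROLLARY 3g.** *Let $H$ have infinite dimension. Let $\omega$ be a positive nondecreasing function on $]0,1]$ with $\omega(0+)=0$. The net $(u_P)$ converges for every shrinking set in $H$ with $\omega_C\le\omega$, and every initial value, if and only if*

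$$\liminf_{h\to0}\ \omega(h)/\sqrt h=0.$$

*Proof.* The uniform partition into $\lceil1/h\rceil$ intervals has $Q(P)\le2\omega(h)^2/h$. So the condition is sufficient, by Proposition 2c(i). If it fails, then $\omega(h)\ge\lambda\sqrt h$ on $]0,1]$ for some $\lambda>0$. A small homothetic copy of the set of Proposition 3g, placed in a separable subspace of $H$, then satisfies $\omega_C\le\omega$, and its net diverges. ∎

### 3h. End Points

Call $y(1)$ a *limiting end point* if $y$ is a cluster trajectory.

**PROPOSITION 3h.** (i) *For a shrinking set with initial value $a$, any two limiting end points satisfy $|v-w|\le|w-a|$.*

(ii) *Let $S$ be a nonempty subset of a separable Hilbert space $E$ such that $|v-w|\le|w|$ for all $v,w\in S$, and let $\varepsilon>0$. There exist a separable Hilbert space $H\supset E$, a $\frac12$-Hölder shrinking set in $H$, and an initial value $a$ orthogonal to $E$ with $|a|\le\varepsilon$, for which every point of $S$ is a limiting end point.*

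*Proof.* Assertion (i) is (1.2) with $t'=0$ and $t=s=1$.

For (ii), identify $E$ with the constant functions in $H_0=L^2(I;E)$. Put $y_v(t)=\chi_tv$ for $v\in S$, so that $y_v(0)=0$ and $y_v(1)=v$. The set $S$ is bounded, because $|v|\le2|w|$ for all $v,w\in S$. We have

$$|y_v(t)-y_w(s)|^2=\begin{cases}t|v-w|^2+(s-t)|w|^2&\text{if } t\le s,\\ s|v-w|^2+(t-s)|v|^2&\text{if } t\ge s.\end{cases}$$

So the $y_v$ form an equicontinuous Fejér family, which satisfies the hypothesis of Proposition 3a(iii) with $\Lambda=\sup_S|v|^2$. Apply that proposition with $\varepsilon/2$, and translate the whole configuration by $-(0,\eta(1))$. ∎

In particular $S$ may consist of two points which form an equilateral triangle with the origin.

*Remark.* This last example shows that $\eta$ cannot be dropped from Proposition 3a. Let $|v|=|w|=|v-w|=1$. Suppose that $y_v$ and $y_w$ themselves were both cluster trajectories of a shrinking set, in some Hilbert space containing $H_0$.

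For a partition $P$ put $x_i=u_P(t_i)$ and $q=\sum|x_i-x_{i-1}|^2$. As $w\in C(1)$, each projection satisfies $|x_i-w|^2\le|x_{i-1}-w|^2-|x_i-x_{i-1}|^2$. Hence

$$q\le1-|x_N-w|^2 .$$

On the other hand, apply (2.3) to $y=y_w$, for which $\sum d_i^2\le\sum(t_i-t_{i-1})=1$. The Cauchy–Schwarz inequality gives

$$|x_N-w|^2\le2\sqrt q .$$

These two inequalities are incompatible when $x_N$ is close to $v$.
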